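# How Much Does an Episode of RLSVI Reveal About Its Next Parameter?

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Least Squares Value Iteration (RLSVI) draws one parameter per step before an episode begins. The parameters are dependent, so early actions shift the posterior of those not yet used. This shift is why the action sampling probabilities (ASPs) needed for offline policy evaluation are implicit. We ask how large it can be.

We show that it is at most $\kappa\log|\mathcal A|$ nats, where $\kappa$ compares the noise that a parameter inherits through the backward pass with the fresh noise added to it. The bound has no other dependence on the horizon, dimension or environment, and its constant is optimal. It yields importance weights for unmodified RLSVI that are exactly unbiased for any number of particles. The number of particles they need for accuracy has worst-case exponent exactly $\kappa$ in $|\mathcal A|$, in place of the horizon. Finally, we locate a computational threshold. If the standardized backward pass is a contraction, the weights can be approximated in polynomial time. Under any fixed expansion, policy evaluation itself is cryptographically hard, even with all parameters logged and all true weights at most 3.

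## 1 Introduction

Data collected by an online Reinforcement Learning (RL) algorithm in a clinical trial are often reused for offline policy evaluation (OPE). From $N$ episodes of length $H$, the importance sampling estimator (Jiang & Li, 2016) of the value of a policy $\pi$ is

$$V_{\rm IS}=\frac1N\sum_{i=1}^N W_i\sum_{h=1}^H R_{i,h},\qquad W_i=\frac{\prod_h\pi(A_{i,h}\mid S_{i,h})}{p_i},\tag{1}$$

where $p_i$ is the product of the ASPs of the actions in episode $i$.

For RLSVI (Osband et al., 2016), $p_i$ has no closed form. Xu et al. (2024) trace this to a mismatch: the posterior of the parameter $\theta_{i,h}$ at step $h$ differs from the distribution it was drawn from. Their algorithm RLSVI-IS draws $M$ complete parameter sequences and discards those that contradict the actions taken. Its error bound is of order $|\mathcal A|^h/M$ in the worst case.

This dependence already matters at short horizons. The ASPs of RLSVI-IS multiply to the fraction of surviving particles, which is at least $1/M$. With two actions, $H=14$ and $M=200$, every weight for the uniform target policy is therefore below $0.013$. The true weights have mean one whenever that policy is covered.

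However, only information about the *unused* parameters affects later ASPs. We ask how much of it an episode can accumulate.

**Our contribution.** We introduce the noise ratio $\kappa$ of a dataset and prove the following.

- An episode reveals at most $\kappa\log|\mathcal A|$ nats about the unused parameters, and the constant is optimal (Theorem 1).
- Resampling backward in time gives exactly unbiased weights for RLSVI. They need $|\mathcal A|^{\kappa+o(1)}$ particles in the worst case, in any dimension (Theorem 2).
- OPE from the logs of RLSVI has a sharp computational threshold where the backward pass stops contracting (Theorem 3).

Dimension-free results in filtering are available under local spatial structure (Rebeschini & van Handel, 2015), or affine dynamics with log-concave likelihoods (Whiteley, 2017). The backward pass of RLSVI is neither local nor affine. Golowich et al. (2026) bound the error of particle filters polynomially in the horizon by assuming bounds on coverage and on $\chi^2$-divergences between intermediate distributions. Here we derive the required divergence bound from the sampling scheme, with its sharp exponent.

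## 2 Problem Formulation

We consider an episodic MDP with horizon $H$, finite action space $\mathcal A$, possibly random rewards, and features $\phi(s,a)\in\mathbb R^d$. No realizability is assumed. Let $\mathcal D_i$ be the dataset available before episode $i$. Let $\mathcal D_{i,h}$ add the observations of that episode up to and including $S_{i,h}$. We treat $\mathcal D_i$ as an arbitrary input, condition on it throughout, and otherwise drop the index $i$.

### 2.1 Randomized Least Squares Value Iteration

Let $X_h$ have rows $\phi(s_{j,h},a_{j,h})$, one for each episode $j$ in $\mathcal D_i$, and let $G_h=X_h^\top X_h+\lambda\sigma^2I$. Define

$$y_h(\theta)=\Big(r_{j,h}+\max_a\langle\phi(s_{j,h+1},a),\theta\rangle\Big)_j,\qquad \mu_h(\theta)=G_h^{-1}X_h^\top y_h(\theta),\qquad \Sigma_h=\sigma^2G_h^{-1}.$$

RLSVI sets $\theta_{H+1}=0$ and, with independent standard Gaussian vectors $\eta_h$, samples

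$$\theta_h=\mu_h(\theta_{h+1})+\Sigma_h^{1/2}\eta_h,\qquad h=H,\dots,1.\tag{2}$$

It then plays $A_h=\arg\max_a\langle\phi(S_h,a),\theta_h\rangle$ for $h=1,\dots,H$, with a fixed rule for ties.

Let $C_h(a)$ be the set of parameters that select $a$ at $S_h$, and write $C_h=C_h(A_h)$. Let $\nu_h$ be the law of $\theta_h$, and let $K_hf(\theta')=\mathbb E[f(\theta_h)\mid\theta_{h+1}=\theta']$.

**Posterior shift.** The likelihood of $\mathcal D_{i,h}$ is proportional to $\prod_{t<h}\mathbf 1\{\theta_t\in C_t\}$ (Xu et al., 2024, Proposition 1). Integrating out $\theta_1,\dots,\theta_{h-1}$ shows that the posterior density of $\theta_h$ with respect to $\nu_h$ is

$$f_h=\frac{\psi_h}{\int\psi_h\,d\nu_h},\qquad\text{where}\quad\psi_1=1,\quad\psi_{h+1}=K_h(\mathbf 1_{C_h}\psi_h).\tag{3}$$

The ASPs are $P_h(a)=\int_{C_h(a)}f_h\,d\nu_h$, and their product along the episode is $p=\psi_{H+1}(0)$. We measure the shift by the mutual information

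$$I_h=I(\theta_h;\mathcal D_{i,h}\mid\mathcal D_i)=\mathbb E\int f_h\log f_h\,d\nu_h .$$

By the Markov property, this is also the information about all of $(\theta_h,\dots,\theta_H)$.

### 2.2 The Noise Ratio

In the coordinates $u_h=\Sigma_h^{-1/2}\theta_h$, recursion (2) reads $u_h=g_h(u_{h+1})+\eta_h$, with $g_H$ constant. The first term is inherited noise and the second is fresh.

**Definition 1.** The *noise ratio* $\kappa$ is the least number such that, for every $h$, the map $(\eta_{h+1},\dots,\eta_H)\mapsto g_h(u_{h+1})$ is $\sqrt\kappa$-Lipschitz. The *gain* $L$ is the largest Lipschitz constant of the maps $g_h$. We write $\rho=\kappa/(1+\kappa)$.

Both quantities are finite and depend only on the inputs of RLSVI. Perturbing the noise changes $g_h(u_{h+1})$ by at most $\sum_{j\ge1}L^j\|\Delta\eta_{h+j}\|$. By Cauchy–Schwarz,

$$\kappa\le\sum_{j=1}^{H-1}L^{2j},\qquad\text{so}\qquad\kappa\le\frac{L^2}{1-L^2}\ \text{ if }L<1.\tag{4}$$

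Appendix A relates $L$ to the correlation between successive steps in the data and explains how to treat an intercept.

## 3 Posterior Shift Analysis

The history can carry $(h-1)\log|\mathcal A|$ nats about the whole parameter sequence. For the unused parameters, $h-1$ is replaced by $\kappa$. Below, $\|\cdot\|_\alpha$ applied to a function of $\theta_h$ is the norm of $L^\alpha(\nu_h)$, and $\mathsf H$ is Shannon entropy.

**Theorem 1 (Posterior Shift).** *For every dataset, environment and step $h$:*

*(a) $I_{h+1}\le\rho\,\big(I_h+\mathsf H(A_h\mid\mathcal D_{i,h})\big)$. Consequently,*
$$I_h\le\kappa\log|\mathcal A|.$$

*(b) $\mathbb E\|f_h\|_\alpha\le|\mathcal A|^{(\alpha-1)\kappa}$ for all $\alpha\ge1$.*

*Conversely, let $\bar z$ be the expected maximum of $|\mathcal A|$ independent standard Gaussians. For every $\kappa_0>0$, the supremum of $I_h$ over instances with $\kappa\le\kappa_0$ is at least $\kappa_0\bar z^2/2$. This is $(1-o(1))\kappa_0\log|\mathcal A|$ as $|\mathcal A|\to\infty$.*

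In words, each action adds its entropy to what is known, and moving to the next parameter retains at most a fraction $\rho$ of the total. This holds even when the states adapt to earlier actions. The recursion also shows that the shift is small once the actions are nearly predictable.

## 4 Backward Resampling

Importance sampling typically needs a sample size exponential in the relative entropy (Chatterjee & Diaconis, 2018). Theorem 1 therefore suggests that about $|\mathcal A|^\kappa$ particles should suffice. To achieve this, we process the actions in the order in which RLSVI draws its parameters.

Define the one-step probability $q_h=K_h\mathbf 1_{C_h}$. It is the ASP of a Gaussian Thompson sampling bandit. With two actions, let $\Delta\ne0$ be the feature of $A_h$ minus that of the other action. Then

$$q_h(\theta')=\Phi\Big(\langle\Delta,\mu_h(\theta')\rangle\big/\sqrt{\Delta^\top\Sigma_h\Delta}\Big),$$

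where $\Phi$ is the standard normal distribution function, and conditioning (2) on $C_h$ is a one-dimensional truncation. With more actions, we take these two Gaussian operations as primitives.

**Algorithm 1** Backward resampling for one episode

1. **Input:** $\mathcal D_i$, the states and actions, the logged $\theta_1,\dots,\theta_H$, and $M\ge1$.
2. Set $\hat p=1$ and $\tilde\theta^{(m)}_{H+1}=0$ for $m\in[M]$.
3. **For** $h=H,\dots,1$:
   - Compute $w^{(m)}=q_h(\tilde\theta^{(m)}_{h+1})$ and multiply $\hat p$ by the mean $\bar w_h$ of these weights.
   - Independently for each $m$, choose a parent with probability proportional to $w$. Draw $\tilde\theta_h^{(m)}$ from (2) at that parent, conditioned on $C_h$.
   - Replace $\tilde\theta_h^{(1)}$ by the logged $\theta_h$.
4. **Output:** $\hat p$.

We call the version without the replacement the *free filter*. It is a fully adapted particle filter (Pitt & Shephard, 1999). The replacement is the conditional sequential Monte Carlo device of Andrieu et al. (2010), and part (a) below follows from their change of measure.

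**Theorem 2 (Number of Particles).** *Apply Algorithm 1 to an episode of RLSVI.*

*(a) For every $M\ge1$, $\mathbb E[1/\hat p\mid\mathcal D_{i,H+1}]=1/p$.*

*(b) For every $\alpha\in(1,2]$,*
$$\mathbb E\Big|\frac p{\hat p}-1\Big|\le2H\Big(\frac{|\mathcal A|^{\alpha\kappa}}M\Big)^{1-1/\alpha}.$$

*(c) For every $0<\beta<\kappa_0$, there are a fixed horizon and instances with $\kappa\le\kappa_0$ and $|\mathcal A|\to\infty$ on which $p/\hat p\to0$ in probability whenever $M\le|\mathcal A|^\beta$.*

By (a), replacing $p_i$ with $\hat p_i$ leaves the expectation of (1) unchanged. This includes $M=1$, where $\hat p=\prod_hq_h(\theta_{h+1})$, although these factors are not the ASPs.

By (b), $M\ge4H^2|\mathcal A|^{2\kappa}/\varepsilon^2$ gives mean relative error at most $\varepsilon$ in the weight, for all target policies at once. Taking $\alpha$ close to 1 shows that $|\mathcal A|^\beta$ particles suffice for any $\beta>\kappa$, as $|\mathcal A|\to\infty$ with $H$ fixed. With (c), the exponent $\kappa$ is exact for this algorithm.

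**Explicit ASPs.** The free filter can also run online. At step $h$, start it from $M$ independent draws from $\nu_{h+1}$ and run it over steps $h,\dots,1$, once for each candidate $A_h=a$. Normalize the outputs to obtain $\hat P_h(a)$, assigning zero when $C_h(a)$ is a null set.

**Corollary 1.** *Along histories generated by RLSVI,*
$$\mathbb E\sum_a|\hat P_h(a)-P_h(a)|\le\frac{4h\,|\mathcal A|^\kappa}{\sqrt M}.$$

The left side dominates the squared ASP distance of Xu et al. (2024). For bounded $\kappa$, the number of particles needed for a given accuracy is thus quadratic in $h$, rather than exponential, and independent of $d$.

## 5 A Computational Threshold

By (4), the cost above is polynomial for every fixed $L<1$. Beyond this range one might hope for a different estimator, perhaps one that avoids ASPs. We rule this out in a statistically easy setting.

Call an OPE instance *regular* if there are two actions, the target policy is uniform, the total reward lies in $[0,1]$, and every action sequence has weight $W\le3$. Then $\mathbb EW^2\le3$, so (1) has mean absolute error at most $\sqrt{3/N}$. An estimator receives the inputs of RLSVI and $N$ episodes, **including all sampled parameters**, with real numbers given to polynomially many bits.

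**Theorem 3 (Threshold).** *Fix a rational $L_0>0$ and consider regular instances with $L\le L_0$.*

*(a) If $L_0<1$, Algorithm 1 gives mean absolute error at most $\sqrt{3/N}+3\varepsilon$ with $O(H^2/\varepsilon^2)$ particles, hence in polynomial time.*

*(b) Suppose $L_0>1$ and one-way permutations secure against polynomial-size circuits exist. For every polynomial $N(n)$ there are pairs of instances of size $\mathrm{poly}(n)$, with $N(n)$ episodes drawn using a fixed dataset, such that the following holds. Every polynomial-time estimator, for all large $n$, has error at least $1/8$ with probability above $1/3$ on one of the two.*

*(c) The conclusion of (b) also holds at $L_0=1$ if the permutations have bounded fan-in circuits of logarithmic depth.*

Since $\kappa\le H$ when $L\le1$, part (c) also excludes a running time polynomial in $\kappa$.

The rewards in our construction correlate with the unknown weights, as in the example of Robins & Ritov (1997). Here the sampling mechanism and its random draws are fully known, so the obstacle is purely computational. Kane et al. (2022) prove a computational-statistical gap for the different problem of learning a good policy.

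## 6 Discussion

The posterior shift of RLSVI, and the cost of correcting for it, are controlled by the noise ratio. Several limitations remain.

The ratio is a global Lipschitz constant, and rarely taken actions can make it large. An average-case version would be more useful late in a trial. The constant in Theorem 1 is optimal as $|\mathcal A|\to\infty$, while for two actions we only place the worst case between $\kappa/(2\pi)$ and $\kappa\log2$. Theorem 2 controls the absolute error of the weights but not their variance. Our lower bounds use designed datasets, and we have not measured $\kappa$ on clinical data.

## A Further Discussion of the Noise Ratio

**The gain.** The map $g_h$ is continuous and piecewise affine. Its Jacobian is $G_h^{-1/2}X_h^\top X_h'G_{h+1}^{-1/2}$, where $X_h'$ lists the features of the greedy actions at the next states. If $X_h'=X_{h+1}$, its norm is a ridge canonical correlation between successive steps, which is below one.

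**Intercepts.** An intercept passes through the backward pass with gain close to one, but does not affect the actions. Suppose it is unpenalized, or that the other features are centered at each step. The remaining coefficients then satisfy (2) with centered $X_h$, and the next intercept cancels because $X_h^\top\mathbf 1=0$. Our results apply with $\kappa$ and $L$ computed from these coefficients alone.

**A sufficient condition.** Suppose the features are centered and every action has empirical frequency at least $\omega$ at each visited state and step. Let $r$ bound the empirical maximal correlation between $(s_h,a_h)$ and $s_{h+1}$. Then $L\le r/\sqrt\omega$.

To see this, let $v=y_h(\theta)-y_h(\theta')$, which is a function of the next state. Let $\Pi$ project onto the columns of $X_h$. Then $\sigma\|\Delta g_h\|=\|G_h^{-1/2}X_h^\top v\|\le\|\Pi v\|\le r\|v\|$. Moreover, $\omega\|v\|^2\le\|X_{h+1}(\theta-\theta')\|^2\le\sigma^2\|\Delta u_{h+1}\|^2$.

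## B Proofs

The environment's responses to all action sequences can be drawn in advance, independently of $\theta$. Since (3) and the algorithms use only the observed history and the parameters, it suffices to prove the upper bounds conditionally on these responses. We therefore identify a history with its action sequence. Sums run over sequences of positive probability, for which all $f_h$ are bounded and all $q_h$ are strictly positive.

### B.1 Two Lemmas

The first lemma is Gross's hypercontractivity argument along the heat flow. Its relative entropy counterparts appear in Chen et al. (2022b) and Klartag & Ordentlich (2024). Write $\operatorname{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$.

**Lemma 1.** *For bounded $f\ge0$ and $\alpha\ge1$, we have $\|K_hf\|_\alpha\le\|f\|_{1+\rho(\alpha-1)}$.*

*Proof.* If $\kappa=0$, then $K_hf$ is the constant $\|f\|_1$. Let $\kappa>0$. By bounded almost everywhere approximation, we may assume that $f$ is smooth, has bounded derivatives, and is bounded away from zero.

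Let $B$ be an independent Brownian motion. For $t\in[0,1]$, put
$$Z_t=g_h(u_{h+1})+B_t,\qquad F_t(x)=\mathbb Ef\big(\Sigma_h^{1/2}(x+B_1-B_t)\big),\qquad a(t)=1+\frac{(\alpha-1)\kappa}{\kappa+t}.$$
Evaluate all functions at $Z_t$, and set $Q=\mathbb EF_t^a$ and $J=\mathbb E[F_t^{a-2}\|\nabla F_t\|^2]$.

The Gaussian log-Sobolev inequality (Gross, 1975) states that $\operatorname{Ent}(G^2)\le2\mathbb E\|\nabla G\|^2$ for Lipschitz $G$ under a standard Gaussian law. By Cauchy–Schwarz, $Z_t$ is a $\sqrt{\kappa+t}$-Lipschitz image of a standard Gaussian vector. Hence
$$\operatorname{Ent}(F_t^a)\le(\kappa+t)a^2J/2.$$

Since $F_t(Z_t)$ is a martingale, Itô's formula gives $Q'=a(a-1)J/2+a'\,\mathbb E[F_t^a\log F_t]$. Using $a'=-(a-1)/(\kappa+t)$,
$$\frac d{dt}\frac{\log Q}a=\frac{a-1}Q\left(\frac J2-\frac{\operatorname{Ent}(F_t^a)}{(\kappa+t)a^2}\right)\ge0.$$
Comparing $t=0$ with $t=1$ proves the claim. □

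The second lemma supplies the datasets for our lower bounds.

**Lemma 2.** *Suppose every coordinate of $g_1,\dots,g_{H-1}$ is a sum of three terms of the form $\pm\langle w,u\rangle_+$. For any $|\mathcal A|\ge2$, there is a dataset of $3dH$ episodes for which RLSVI with $\sigma=\lambda=1$ has these standardized maps and $g_H=0$.*

*Proof.* Use one episode, on its own states, for each step $h$, coordinate $k$ and term, taking $w=0$ when $h=H$. The action taken at step $h$ has feature $\pm e_k$, with the sign of the term. At step $h+1$, one action that is not taken has feature $4w$. All other features and all rewards are zero. Then $G_h=4I$ and $\mu_h=g_h$. By positive homogeneity, $u_h=2\theta_h$ has the same maps. □

### B.2 Proof of Theorem 1

*Part (a).* For a probability density $f$, both sides of Lemma 1 equal one at $\alpha=1$. Differentiating there gives $\operatorname{Ent}(K_hf)\le\rho\operatorname{Ent}(f)$.

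Apply this to $f^a=\mathbf 1_{C_h(a)}f_h/P_h(a)$. By (3), $K_hf^a=f_{h+1}$ when $A_h=a$. Since the sets $C_h(a)$ partition $\mathbb R^d$,
$$\sum_aP_h(a)\operatorname{Ent}(f^a)=\operatorname{Ent}(f_h)+\mathsf H(P_h).$$
Taking expectations gives the recursion. The bound follows from $I_1=0$ and $\sum_{j\ge1}\rho^j=\kappa$.

*Part (b).* Let $\alpha'=1+\rho(\alpha-1)$. By Lemma 1, Hölder's inequality and disjointness,
$$\mathbb E\big[\|f_{h+1}\|_\alpha\mid\mathcal D_{i,h}\big]=\sum_a\|K_h(\mathbf 1_{C_h(a)}f_h)\|_\alpha\le\sum_a\|\mathbf 1_{C_h(a)}f_h\|_{\alpha'}\le|\mathcal A|^{1-1/\alpha'}\|f_h\|_{\alpha'}.$$
Now $1-1/\alpha'\le\rho(\alpha-1)$. Iterating down to $f_1=1$ gives a total exponent of at most $(\alpha-1)\sum_{j\ge1}\rho^j$.

*The converse.* Let $\rho_0=\kappa_0/(1+\kappa_0)$. By Lemma 2, we can take $u_h=\sqrt{\rho_0}\,u_{h+1}+\eta_h$, with coordinates indexed by $[H]\times\mathcal A$. Then $\kappa\le\kappa_0$ by (4). Give action $a$ the feature $e_{(k,a)}$ at step $k$, so that the steps examine independent blocks of coordinates.

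Fix $h$ and an action sequence $(a_k)$. For $k<h$, let $U_k$ and $V_k$ be coordinate $(k,a_k)$ of $u_k$ and $u_h$ respectively, scaled to unit variance. Their correlation $c_k>0$ satisfies
$$c_k^2=\rho_0^{h-k}\,\frac{v_h}{v_k},\qquad v_k=\sum_{j=0}^{H-k}\rho_0^j.$$
Thus $\bar\kappa:=\sum_{k<h}c_k^2$ tends to $\kappa_0$ as $h$ and $H-h$ grow.

The residual $V_k-c_kU_k$ is independent of the actions. Given the actions, $U_k$ is distributed as the maximum of $|\mathcal A|$ standard Gaussians. The statistic
$$T(\theta_h)=\bar\kappa^{-1/2}\sum_{k<h}c_kV_k\tag{5}$$
is therefore standard Gaussian under $\nu_h$ and has posterior mean $\sqrt{\bar\kappa}\,\bar z$. A law with mean $x$ has relative entropy at least $x^2/2$ from the standard Gaussian. Data processing gives $I_h\ge\bar\kappa\bar z^2/2$. Finally, $\bar z^2\sim2\log|\mathcal A|$. □

### B.3 Proof of Theorem 2 and Corollary 1

We use the standard martingale decomposition of a particle filter (Del Moral, 2004; Golowich et al., 2026). We sum its increments over action sequences before bounding them, which removes the conditioning on later actions.

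**Lemma 3.** *Run the free filter over steps $h,\dots,1$, starting from independent draws from $\nu_{h+1}$. Let $p$ be the probability that RLSVI plays $a_1,\dots,a_h$. For $\alpha\in(1,2]$,*
$$\sum_{a_1,\dots,a_h}\mathbb E|\hat p-p|\le2h\,M^{1/\alpha-1}|\mathcal A|^{(\alpha-1)\kappa}.$$

*Proof.* Fix the actions. For $1\le t\le h+1$, define
$$Z_t=\prod_{k=t}^h\bar w_k,\qquad Y_t=\frac{Z_t}M\sum_m\psi_t(\tilde\theta_t^{(m)}),\qquad E_t=\{\theta_k\in C_k\text{ for }t\le k\le h\},$$
and set $Y_{h+2}=p$. Since $\psi_2=q_1$, we have $Y_2=\hat p$.

Let $\mathbb E_t$ condition on the particles with indices above $t$. Then $Z_t$ is fixed and the $\tilde\theta_t^{(m)}$ are i.i.d. For $t\le h$ and bounded $F$,
$$Z_t\,\mathbb E_tF(\tilde\theta_t^{(1)})=\frac{Z_{t+1}}M\sum_mK_t(\mathbf 1_{C_t}F)(\tilde\theta_{t+1}^{(m)}).$$
This gives $\mathbb E_tY_t=Y_{t+1}$ and, by downward induction,
$$\mathbb E[Z_tF(\tilde\theta_t^{(1)})]=\mathbb E[\mathbf 1_{E_t}F(\theta_t)].\tag{6}$$
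Both identities also hold for $t=h+1$.

For i.i.d. variables $\xi_m\ge0$, symmetrization and $\alpha\le2$ give
$$\mathbb E\Big|\frac1M\sum_m\xi_m-\mathbb E\xi_1\Big|\le\frac2M\,\mathbb E\Big(\sum_m\xi_m^2\Big)^{1/2}\le2M^{1/\alpha-1}(\mathbb E\xi_1^\alpha)^{1/\alpha}.$$
Apply this under $\mathbb E_t$, and then use Hölder's inequality and (6):
$$\mathbb E|Y_t-Y_{t+1}|\le2M^{1/\alpha-1}\,\mathbb P(E_t)^{1-1/\alpha}\,\mathbb E[\mathbf 1_{E_t}\psi_t(\theta_t)^\alpha]^{1/\alpha}.$$

Fix $a_1,\dots,a_{t-1}$, which determines $\psi_t$. As $a_t,\dots,a_h$ vary, the events $E_t$ partition the parameter space up to a null set. By Hölder's inequality, the sum of the last bound over these actions is at most $2M^{1/\alpha-1}\|\psi_t\|_\alpha$. By (3), the sum of $\|\psi_t\|_\alpha$ over $a_1,\dots,a_{t-1}$ equals $\mathbb E\|f_t\|_\alpha$. Apply Theorem 1(b) and sum over $t=2,\dots,h+1$. □

*Corollary 1.* Nonzero nonnegative vectors satisfy $\big\|x/\|x\|_1-y/\|y\|_1\big\|_1\le2\|x-y\|_1/\|y\|_1$. Take $x=\hat p$ and $y=p$, indexed by $a_h$. Then $\|y\|_1$ is the probability of $a_1,\dots,a_{h-1}$. Average over these actions and use Lemma 3 with $\alpha=2$. □

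*Theorem 2, parts (a) and (b).* Fix the actions. Let $\gamma_h(\theta',\theta)$ be the transition density of (2) multiplied by $\mathbf 1_{C_h}(\theta)$. The logged parameters have conditional density $p^{-1}\prod_h\gamma_h(\theta_{h+1},\theta_h)$. Given a population $x_{h+1}$, each new particle of the free filter has density
$$\zeta_h(\theta)=\frac1{M\bar w_h}\sum_m\gamma_h(x_{h+1}^{(m)},\theta).$$

Inserting $\theta_h$ at a uniformly random position $m_h$, instead of position 1, does not change the law of $\hat p$. With this convention and $m_{H+1}=1$, the density of all the particles relative to the free filter is
$$\frac1{pM^H}\sum_{m_1,\dots,m_H}\ \prod_{h=1}^H\frac{\gamma_h(x_{h+1}^{(m_{h+1})},x_h^{(m_h)})}{\zeta_h(x_h^{(m_h)})}=\frac{\hat p}p.\tag{7}$$
Indeed, the factor with $h=H$ equals $\bar w_H$. Summing successively over $m_H,\dots,m_2$ gives $M\bar w_{H-1},\dots,M\bar w_1$, and summing over $m_1$ gives $M$.

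As $\hat p>0$ always, (7) proves (a). It also gives
$$\mathbb E\big[\,|p/\hat p-1|\ \big|\ \mathcal D_{i,H+1}\big]=\frac1p\,\mathbb E_{\rm free}|\hat p-p|.\tag{8}$$
Multiplying by $p$ and applying Lemma 3 with $h=H$ proves (b).

*Part (c).* Use the instance of Appendix B.2. Fix $h$, $H$ and $\beta'$ with $\beta<\beta'<\bar\kappa$. By symmetry, we may fix the actions. Let $\mathcal E$ be the event that some particle at step $h$ has $T>\sqrt{2\beta'\log|\mathcal A|}$, with $T$ as in (5).

Given the actions, $U_k/\sqrt{2\log|\mathcal A|}\to1$ in probability. The logged parameter therefore has $T/\sqrt{2\log|\mathcal A|}\to\sqrt{\bar\kappa}$, so $\mathbb P(\mathcal E)\to1$ under Algorithm 1.

In the free filter, selection and conditioning at steps $H,\dots,h$ involve only blocks $H,\dots,h$. Hence $T$ is standard Gaussian for each particle at step $h$, and $\mathbb P(\mathcal E)\le M|\mathcal A|^{-\beta'}\to0$.

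The total variation distance between the two systems thus tends to one, so by (7) the quantity (8) tends to 2. Since $p/\hat p$ is nonnegative with mean one, this forces $\mathbb E(1-p/\hat p)_+\to1$. That is, $p/\hat p\to0$ in probability. □

### B.4 Proof of Theorem 3

Part (a) follows from (4), Theorem 2(b) with $\alpha=2$, and $W\le3$. We prove (b) and (c) together.

**A hidden bit.** If $F_0$ is one-way, then $\langle x,r\rangle\bmod2$ cannot be efficiently predicted from $(F_0(x),r)$ with non-negligible advantage (Goldreich & Levin, 1989). Hence $F(c,x,r)=(F_0(x),r,c\oplus\langle x,r\rangle)$ is a permutation of $\{0,1\}^n$, for odd $n$, whose first input bit $b(y)$ is unpredictable from a uniform output $y$. This construction preserves logarithmic depth.

The pairs $(y,b(y))$ can be sampled efficiently. By a hybrid argument, $N$ independent such pairs are indistinguishable from $N$ pairs whose second entries are independent fair bits.

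**A sampler.** From a uniform seed $s$ of $\ell=3n+1$ bits, generate $\Gamma(s)=(y_1,y_2,y_3)$ as follows. Choose $k\in\{1,2,3\}$ with probabilities $(1/2,1/4,1/4)$, and choose a bit $c$. Read $y_k$ directly from the seed. Obtain the other two strings by applying $F$ to independent uniform inputs with first bit $c$.

Given $k$, the density of $\Gamma(s)$ relative to the uniform law is twice the indicator that the other two hidden bits agree. Among any three bits, two agree. The unconditional density is therefore at least $1/2$ everywhere.

**Running the sampler inside RLSVI.** We implement a circuit by a ReLU network with Gaussian input, an idea also used by Chen et al. (2022a). Put $\delta=1/(100N(\ell+3))$. On input $\xi$, the network first computes
$$t=\delta^2|\xi_0|,\qquad\text{and then}\qquad x_j=(\xi_j)_+-(\xi_j-t)_+\quad(1\le j\le\ell).$$
If every $|\xi_j|>t$, then $x_j=ts_j$, where $s_j=\mathbf 1\{\xi_j>0\}$. It evaluates a NAND circuit for $\Gamma$ using the gates $t-(x+x'-t)_+$, carrying values between layers by identity maps. It outputs $2x-t=\pm t$ for each output bit. Every layer has the form required by Lemma 2, and the width $d$ and depth $D$ are polynomial.

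Divide each layer by an integer upper bound on its Lipschitz constant. By homogeneity, this divides the output by the product $\Lambda$ of these bounds. In general, $\log\Lambda$ is polynomial in $n$.

In case (c), unfold the circuit into polynomial-size formulas of logarithmic depth. One additional layer gives each leaf its own copy of $x_j$, and each gate and output its own copy of $t$. The $O(\log n)$ remaining layers have bounded Lipschitz constants, so $\Lambda$ itself is polynomial.

Using Lemma 2, form a backward pass with three phases:

1. The first $T$ steps use $u\mapsto L_0u$. They produce $\xi$ with independent $\mathcal N(0,v)$ coordinates, where $v=\sum_{j=0}^{T-1}L_0^{2j}$.
2. The next $D$ steps apply the rescaled layers.
3. The last $3n$ steps, which are steps $3n,\dots,1$ of the episode, use the identity.

Choose $T$ so that $\sqrt v>\Lambda(D+3n)\sqrt d/\delta^4$. A polynomial $T$ suffices in both cases, and $L\le L_0$.

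Add a spare coordinate that every map ignores and sends to zero. At step $h\le3n$, the two actions have features $0$ and $e_h$, so RLSVI plays the sign of output $h$. At later steps it plays the sign of the spare coordinate, an independent fair bit.

Consider the event that:

- $\delta\sqrt v<|\xi_j|$ for $0\le j\le\ell$, and $|\xi_0|\le\sqrt v/\delta$;
- the norms of the noise vectors in phases 2 and 3, excluding the spare coordinate, sum to at most $(D+3n)\sqrt d/\delta$.

By the Gaussian density bound and Markov's inequality, it fails with probability at most $(\ell+3)\delta=1/(100N)$. It is independent of $s$ and of the spare coordinate.

On this event, $\delta^3\sqrt v\le t<|\xi_j|$ for $1\le j\le\ell$. The maps in phases 2 and 3 are 1-Lipschitz, so the accumulated noise is smaller than the signal $t/\Lambda$. The first $3n$ actions thus equal $\Gamma(s)$. Every action sequence has probability at least $0.99\cdot2^{-H}/2$, which gives $W\le3$.

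**Two environments.** In both, the state records the past actions, and only the last step is rewarded. Split the first $3n$ actions into strings $y_1,y_2,y_3$. The first environment pays $\mathbf 1\{b(y_1)=b(y_2)=b(y_3)\}$, and the second pays an independent fair bit. The uniform policy has values $1/4$ and $1/2$, and both instances are regular.

Given a challenge pair $(y,z)$, construct a seed $s$ with $y_k=y$ and its other bits uniform. Simulate phase 1 and negate whole coordinate paths as needed, so that $\xi$ has the signs $s$. Since $s$ is uniform, this preserves the law of the paths. Complete the backward pass, record the parameters and actions, and report the reward $\mathbf 1\{z=c\}$. At polynomial precision, this takes polynomial time and incurs negligible total variation error.

If the bits $z$ are independent and fair, $N$ challenges produce the data of the second environment. If $z=b(y)$, they produce the data of the first, up to total variation $1/100$.

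Suppose an estimator had error below $1/8$ with probability at least $2/3$ in both environments, for infinitely many $n$. Comparing its output with $3/8$ would distinguish the two kinds of challenges with advantage at least $1/3-1/100-o(1)$, a contradiction. □
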